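\documentclass[10pt]{llncs}
\usepackage{amsmath,amsfonts}
\newtheorem{fact}{Fact}
\newtheorem{cclaim}{Claim}
\newcommand{\zo}{\{0,1\}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\poly}{{\rm poly}}
\newcommand{\prob}{{\rm Prob}}
\newcommand{\bias}{{\rm bias}}
\title{Generating independent random strings from one string, with few exceptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
It is shown that from a single $n$-bit string, given a lower bound $s\geq C\log n$ on its Kolmogorov complexity, one can construct in polynomial time polynomially many strings of length $\Omega(s)$, almost all of which are random and independent. Precisely, for every constant $t$, all but a polynomially small fraction of the outputs have randomness deficiency $O(\log n)$ even when conditioned on any $t-1$ other outputs. The constants depend on $t$. The exceptional outputs depend on the input, and some exceptions are unavoidable. Applied to two dependent strings, the construction removes their dependency from almost all outputs. For distributions, it gives an explicit non-malleable condenser that tolerates a constant number of tamperings by an adversary who sees the source.
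\end{abstract}

\section{Introduction}

We study how many independent random strings can be computed from an input that has some randomness. The randomness in a string $x$ is measured by its Kolmogorov complexity $K(x)$. A string is random if its complexity is close to its length, and two strings have dependency at most $\alpha$ if conditioning on either one lowers the complexity of the other by at most $\alpha$.

No computable function turns every sufficiently complex string into a random one (see~\cite{VV,Zsurvey}). For this reason, constructions of independent strings start with two inputs that are already somewhat independent. Zimand~\cite{Zgen} showed that two $n$-bit strings with complexity $s$ and dependency $\alpha$ yield polynomially many strings of length about $s/3$, whose randomness deficiency and pairwise dependency are $\alpha+O(\log n)$. His construction uses exhaustive search. Two-source extractors give polynomial-time ways to obtain a random string~\cite{FHPVW}, and very good ones are now known~\cite{CZ,Li23,Li26}. In all these results the outputs inherit the dependency of the inputs, and this loss cannot be avoided if every output has to be good~\cite{Zimp}.

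For randomness alone, the obstacle disappears when a few outputs are allowed to fail. If we apply a seeded extractor to a single string with every possible seed, almost all the results are random (see~\cite{BFNV,Zsurvey} and Lemma~\ref{l:ext}). They need not be independent. For instance, an extractor may produce each output twice. This suggests two questions.
\smallskip

\emph{Question 1.} From \emph{one} string with some randomness, can we efficiently construct a list in which almost every string is random and independent of \emph{every} other string in the list?
\smallskip

\emph{Question 2.} How many exceptions are necessary?
\smallskip

Our main result answers Question 1 positively, down to logarithmic complexity and for any constant order of independence.
\smallskip

\emph{Theorem 1.} (Informal statement.) Fix $t\geq2$ and $\gamma>0$. Given an $n$-bit string $x$, a number $s\leq K(x)$ and a number $N\geq n$, one can construct $\poly(N)$ strings of length $s/(t^2+\gamma)-O(\log N)$, each in time $\poly(n,\log N)$. All but a fraction $1/N$ of them are random within $O(\log N)$ bits, even when conditioned on any $t-1$ of the other outputs.
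\smallskip

The outputs in the condition may be exceptional ones. The algorithm does not tell us which outputs are exceptional. The theorem holds relative to any side information, so we may apply it to the concatenation of two strings $x$ and $y$ with complexity $s$ and dependency $\alpha$. For $t=2$ we obtain, in polynomial time, strings of length close to $(s-\alpha)/4$. Almost all of them are random and have dependency $O(\log n)$ with $x$, with $y$ and with each other (Corollary~\ref{c:two}). Thus, apart from the exceptions, $\alpha$ affects only the length of the outputs.

The second result answers Question 2 when running time is not restricted.
\smallskip

\emph{Theorem 2.} (Informal statement.) For constant $t$ and any $D\geq n$, a computable function produces from a string of complexity at least $s$ a list of $D$ strings of length $s/t-O(\log D)$. After $O(n/\log D)$ of them are deleted, any $t$ of the others are jointly random within $O(\log D)$ bits. For $s\leq n/2$ and outputs longer than a large multiple of $\log D$, the number of deletions is optimal up to a constant factor.
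\smallskip

We do not know how to reach this length, or this number of exceptions, in polynomial time.

In the theory of extractors, the closest objects are non-malleable extractors~\cite{DW}, non-malleable condensers~\cite{LiCond} and correlation breakers~\cite{Cohen,CGL}. A non-malleable extractor has an output that stays close to uniform when its outputs on some tampered seeds are revealed. A long line of work led to Li's construction with asymptotically optimal parameters~\cite{Li23}. Lists in which almost all entries are $t$-wise independent are central to the extractors of Li~\cite{Li15} and of Chattopadhyay and Zuckerman~\cite{CZ}, where they are built from two independent sources.

These guarantees do not answer Question 1, because the tampered seeds must be chosen without seeing the source. In Question 1, the output on which a given output depends may vary with $x$. A union bound over the tampered seed does not help, since an extractor with $D$ seeds has error $\Omega(D^{-1/2})$~\cite{RT}. Theorem 1 gives the stronger guarantee.
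\smallskip

\emph{Theorem 3.} (Informal statement.) For a constant number of tamperings, there is an explicit non-malleable condenser with error $\epsilon$, seed length and entropy gap $O(\log(n/\epsilon))$, and output length $\Omega(k)$, for min-entropy $k\geq C\log(n/\epsilon)$. The tampered seeds may depend on both the seed and the source.
\smallskip

To our knowledge, no explicit construction with this property was known. A short argument turns the condenser into a one-bit non-malleable extractor with seed length and min-entropy $O(\log(n/\epsilon))$. By the reduction of Ben-Aroya, Doron and Ta-Shma~\cite{BDT}, this yields constant-error two-source extractors for min-entropy $O(\log n)$, and hence explicit Ramsey graphs with polylogarithmic homogeneous sets. These last consequences are theorems of Li~\cite{Li23}. Only the proof is new, and it uses no alternating extraction.

The main idea is to use a different characteristic for each string. Zimand~\cite{Zgen} turns two independent random strings $y_0,y_1$ into the pairwise independent strings $y_0+ay_1$. We cut each output of an extractor into blocks and form the values $y_0+a_1y_1+a_2y_2$, where $(a_1,a_2)$ ranges over a plane over $\F_p$. Different extractor outputs use different primes $p$. The values at the vertices of a triangle determine three blocks of information, while the values along a line contain only two. Suppose that many values from the plane over $\F_p$ could each be predicted from a value from the plane over $\F_{p'}$, where $p'<p$. We would get a map from a large subset of the first plane to the second that never sends a triangle into a line. There is no such map, essentially because a point of the smaller plane lies on fewer lines. The argument works for arbitrary maps, including those that depend on the input.

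Sections~\ref{s:prelim} and~\ref{s:indep} fix the notation, and Section~\ref{s:tools} contains the combinatorial tools. Theorems 1, 2 and 3 are proved in Sections~\ref{s:main}, \ref{s:exceptions} and~\ref{s:tamper}, respectively.

\subsection{Preliminaries}
\label{s:prelim}

Logarithms are in base $2$, and $n\geq2$. We write $K(u\mid h)$ for the plain Kolmogorov complexity of $u$ conditioned on $h$, with respect to a fixed universal machine. If $(z_i)$ is a list and $T$ is a set of indices, $z_T$ is the tuple of the strings $z_i$ with $i\in T$. The constants in the $O(\cdot)$ notation may depend on the machine and on the fixed parameters $t$, $\gamma$ and $\beta$. They never depend on a condition $h$ or on the length of a string.

We use three elementary facts. For an integer $k$, fewer than $2^k$ strings satisfy $K(u\mid h)<k$. An element of an enumerable set is described by its rank together with the data needed for the enumeration. A constant number of descriptions of length $R^{O(1)}$ can be joined at a cost of $O(\log R)$ bits. In particular, if $|g|\leq R^{O(1)}$, then
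\begin{equation}
\label{e:cond}
K(u\mid g,h)\geq K(u\mid h)-|g|-O(\log R).
\end{equation}

We identify $\zo^m$ with the field $\F_{2^m}$, which can be constructed in time $\poly(m)$~\cite{Shoup}. A distribution has min-entropy at least $k$ if every value has probability at most $2^{-k}$.

\subsection{Independent strings}
\label{s:indep}

\begin{definition}
(a) A string $z$ is \emph{$\Delta$-random given $h$} if $K(z\mid h)\geq|z|-\Delta$.

(b) An entry $z_i$ of a list is \emph{$(t,\Delta)$-new given $h$} if it is $\Delta$-random given $(z_T,h)$ for every set $T$ of fewer than $t$ indices with $i\notin T$.

(c) Strings $x$ and $y$ are \emph{at most $\alpha$-dependent} if both $K(x)-K(x\mid y)$ and $K(y)-K(y\mid x)$ are at most $\alpha$.
\end{definition}

By symmetry of information, in a list of $m$-bit strings the concatenation of any $t$ entries that are $(t,\Delta)$-new given $h$ is $(t\Delta+O(\log m))$-random given $h$.

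\subsection{Extractors, primes and planes}
\label{s:tools}

We use the extractor of Guruswami, Umans and Vadhan, with its output truncated and its seed padded as needed.

\begin{fact}[\cite{GUV}]
\label{f:guv}
For every rational $\beta\in(0,1]$ there is an integer $\kappa\geq1$ with the following property. Let $R\geq2$, $\ell$ and $m$ be positive integers with $k=\lceil(1+\beta)m\rceil\leq\ell\leq R$, and let $d=\kappa\lceil\log R\rceil$. There is a function $E:\zo^\ell\times\zo^d\to\zo^m$, uniformly computable in time $\poly(\ell,\log R)$, such that for every $X$ with min-entropy at least $k$ and an independent uniform seed $e$, the distribution of $E(X,e)$ is within statistical distance $1/(2R)$ of uniform.
\end{fact}

We call $E$ the \emph{extractor with parameter $R$}, and we take $\beta=1$ unless stated otherwise. The number of seeds is a power of two between $R$ and $R^{O(1)}$, and it does not depend on $\ell$ or $m$. A seed $e$ is \emph{weak for $u$ given $h$} if $E(u,e)$ is not $\lceil\log 2R\rceil$-random given $h$. The next lemma is standard.

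\begin{lemma}
\label{l:ext}
There is a constant $c_0$ such that, if $K(u\mid h)\geq(1+\beta)m+c_0\log R$, then at most a fraction $1/R$ of the seeds are weak for $u$ given $h$.
\end{lemma}
\begin{proof}
The set $S$ of $m$-bit strings that are not $\lceil\log2R\rceil$-random given $h$ has density less than $1/(2R)$. Let $U$ be the set of strings $u$ such that $E(u,e)\in S$ for more than a fraction $1/R$ of the seeds. Then $|U|<2^k$, since otherwise the uniform distribution on $U$ contradicts Fact~\ref{f:guv}. We can enumerate $U$ from $h,\ell,m,R$. Hence its elements satisfy $K(u\mid h)\leq k+O(\log R)$.\qed
\end{proof}

Huxley~\cite{Huxley} proved that, for fixed $\theta>7/12$ and $y^\theta\leq H\leq y$, the number of primes in $(y,y+H]$ is asymptotic to $H/\ln y$. We need the following case.

\begin{fact}
\label{f:primes}
If $B$ is sufficiently large and $B^3\leq y\leq2B^3$, then $(y,y+B^2]$ contains at least $B^2/(5\log B)$ primes.
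\end{fact}

The following lemma is the source of independence in our construction. A \emph{triangle} is a set of three points that do not lie on a line. The second half of the proof is the classical count for sets that have a tangent at each of their points (see~\cite{ISW}).

\begin{lemma}
\label{l:planes}
Let $p'<p$ be primes, $A\subseteq\F_p^2$ and $\pi:A\to\F_{p'}^2$. If
\[
|A|>2p\sqrt{p/(p-p')},
\]
then $A$ contains a triangle whose image under $\pi$ is contained in a line.
\end{lemma}
\begin{proof}
Suppose there is no such triangle, and fix $a\in A$. The preimage of a line through $\pi(a)$ contains $a$ and contains no triangle, so it lies on a line through $a$. The $p'+1$ lines through $\pi(a)$ cover $\F_{p'}^2$. Hence $A$ is covered by at most $p'+1$ of the $p+1$ lines through $a$, and at least $p-p'$ lines meet $A$ only in $a$. Altogether, at least $(p-p')|A|$ lines contain exactly one point of $A$.

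For a line $\Lambda$ of $\F_p^2$ let $n_\Lambda=|A\cap\Lambda|$. There are $p(p+1)$ lines. Counting points and ordered pairs of points gives $\sum n_\Lambda=(p+1)|A|$ and $\sum n_\Lambda^2=|A|^2+p|A|$. Therefore
\[
(p-p')|A|\Big(\frac{|A|}{p}-1\Big)^2\leq\sum_\Lambda\Big(n_\Lambda-\frac{|A|}{p}\Big)^2=p|A|-\frac{|A|^2}{p}\leq p|A|.
\]
It follows that $|A|\leq p+p\sqrt{p/(p-p')}$, contrary to the hypothesis.\qed
\end{proof}

\section{Generating multiple independent strings in polynomial time}
\label{s:main}

This section proves the main result, in the following form.

\begin{theorem}
\label{t:main}
For every integer $t\geq2$ and every rational $\gamma\in(0,1]$ there are a constant $c$ and an algorithm with the following properties. Given $x\in\zo^n$ and positive integers $m\leq n\leq N$, the algorithm defines a list of $D$ strings $z_i$ of length $m$, and computes $z_i$ from $x,m,N,i$ in time $\poly(n,\log N)$. The number $D$ is a power of two determined by $N$, and $N\leq D\leq N^c$. For every string $h$, if
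\[
K(x\mid h)\geq(t^2+\gamma)m+c\log N,
\]
then all but a fraction $1/N$ of the entries are $(t,c\log N)$-new given $h$.
\end{theorem}

The proof has three steps. Lemma~\ref{l:round} describes one round, which replaces each string in a list (a \emph{parent}) by many shorter strings (its \emph{children}). A child keeps the independence that its parent had. Most children also gain independence from one child of an earlier parent. Lemma~\ref{l:short} iterates this round, and the last step increases the output length.

\begin{lemma}
\label{l:round}
Let $t\geq2$ and $\lambda=19t+30$. There are a constant $c_1$ and an algorithm as follows. Let $D\geq\lambda m$ be a power of two, and let $w_0,\ldots,w_{D-1}$ be strings of length $\lambda m$. Each parent $\sigma$ receives $F$ children $z_{\sigma,j}$ of length $m$, where $F\leq D^{c_1}$ is a power of two determined by $D$. The child $z_{\sigma,j}$ is computed from $w_\sigma,\sigma,j,D$ in time $\poly(m,\log D)$.

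For every $h$, every $\Delta\geq0$ and every $\sigma$, all but a fraction $1/D$ of the indices $j$ have the following property. Let $T$ be any set of fewer than $t$ children other than $(\sigma,j)$, and let $P$ be the set of their parents other than $\sigma$. Suppose that either

(a) $w_\sigma$ is $\Delta$-random given $(w_P,h)$, or

(b) $T$ contains no child of $\sigma$ and exactly one child of some $\rho<\sigma$, and $w_\sigma$ is $\Delta$-random given $(w_{P\setminus\{\rho\}},h)$.

\noindent Then $z_{\sigma,j}$ is $(\Delta+c_1\log D)$-random given $(z_T,h)$.
\end{lemma}

\begin{proof}
Let $B=b_0D^{t+1}$, where $b_0\geq16$ is a fixed power of two large enough for Fact~\ref{f:primes}, and let $Q=B^3$. Give parent $\sigma$ the interval
\[
I_\sigma=\big(Q+\sigma Q/D,\ Q+\sigma Q/D+B^2\big].
\]
Since $B^2\leq Q/(2D)$, these intervals lie in $(Q,2Q]$, and
\begin{equation}
\label{e:gap}
p-p'\geq Q/(2D)\qquad\mbox{if } p\in I_\sigma,\ p'\in I_\rho,\ \rho<\sigma.
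\end{equation}

\emph{Selecting a prime.} Take the extractor with parameter $5\log B$, input length $5\log B$ and output length $2\log B$, and identify its range with the integers in $I_\sigma$. For an input $r$, try all its $\poly(\log B)$ seeds and test the outputs for primality~\cite{AKS}. We say that $r$ \emph{selects} the first prime found, and that $r$ \emph{fails} if there is none. The error of the extractor is smaller than the density of primes in $I_\sigma$. Hence fewer than $B^4$ of the $B^5$ strings $r$ fail.
\smallskip

\emph{The children.} Let $\ell=(6t+10)m$, so that $\lambda m=tm+3\ell$. Read the first $tm$ bits of $w_\sigma$ as a polynomial $v_\sigma$ of degree less than $t$ over $\F_{2^m}$. Cut the rest into three $\ell$-bit integers $y_0,y_1,y_2$. For a prime $p\in I_\sigma$, write these integers in base $p$, as vectors of dimension $\lceil\ell/\log p\rceil$ over $\F_p$. Define the affine map
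\[
u_{\sigma,p}(a)=y_0+a_1y_1+a_2y_2,\qquad a=(a_1,a_2)\in\F_p^2.
\]
Its values are written as strings of length $\ell+\log 2Q$. We use only the points of the grid $G=\{0,\ldots,Q-1\}^2$, which embeds in the plane over each of our primes.

Let $E$ be the extractor with parameter $B^9$, input length $\ell+\log2Q$ and output length $m$. A child has an index $j=(r,a,e)$, where $r$ is as above, $a\in G$, and $e$ is a seed of $E$. Thus $j$ is a binary string of length $O(\log D)$. We also read $j$ as an element of $\F_{2^m}$, padding it or truncating it to $m$ bits. If $r$ selects $p$, put
\[
z_{\sigma,j}=E\big(u_{\sigma,p}(a),e\big)\oplus v_\sigma(j).
\]
If $r$ fails, put $z_{\sigma,j}=v_\sigma(j)$. The bounds on $F$ and on the running time follow from the construction.

We choose $c_1$ sufficiently large in terms of the constants in the $O(\log D)$ terms below, none of which depends on $c_1$ or $\Delta$. We may assume that
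\begin{equation}
\label{e:large}
m>\Delta+c_1\log D,
\end{equation}
because otherwise the conclusion is trivial. In particular, distinct indices $j$ give distinct elements of $\F_{2^m}$. The numbers $m$ and $D$, and any constant number of indices, primes and points, can be specified with $O(\log D)$ bits.
\smallskip

\emph{Case (a).} Here there are no exceptions. Choose $t-1$ indices different from $j$, including the indices of all the children of $\sigma$ in $T$. Given $(w_P,h)$, the blocks $y_0,y_1,y_2$ and the values of $v_\sigma$ at these $t-1$ points determine $z_T$. A shortest program for $z_{\sigma,j}$ given $(z_T,h)$ then yields $v_\sigma(j)$, and interpolation yields $v_\sigma$. Thus
\[
\lambda m-\Delta\leq K(w_\sigma\mid w_P,h)\leq3\ell+(t-1)m+K(z_{\sigma,j}\mid z_T,h)+O(\log D).
\]
Hence $K(z_{\sigma,j}\mid z_T,h)\geq m-\Delta-O(\log D)$.
\smallskip

\emph{Case (b).} A \emph{context} is a triple $(P',\rho,p')$ such that $\rho<\sigma$, $p'$ is a prime in $I_\rho$, $P'$ is a set of at most $t-2$ parents other than $\sigma$, and $w_\sigma$ is $\Delta$-random given $h'=(w_{P'},h)$. There are at most $D^{t-1}B^2$ contexts.

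Fix a string $r$ that selects a prime $p$. A point $a\in G$ is \emph{predictable} in a context if
\[
K\big(u_{\sigma,p}(a)\mid u_{\rho,p'}(a'),h'\big)<(2t+3)m\qquad\mbox{for some }a'\in G.
\]

\begin{cclaim}
\label{c:predict}
In each context, at most $8QD$ points are predictable.
\end{cclaim}

Suppose there are more. For each predictable point $a$, choose a witness $a'=\pi(a)$. By~(\ref{e:gap}), we have $2p\sqrt{p/(p-p')}\leq8Q\sqrt D$. So Lemma~\ref{l:planes} gives a triangle of predictable points whose witnesses lie on one line of $\F_{p'}^2$.

We now describe $w_\sigma$ given $h'$. Write down the values of $u_{\rho,p'}$ at two distinct points of that line. Since the map is affine, they determine its values at the three witnesses. Three programs, each shorter than $(2t+3)m$, produce from these the values of $u_{\sigma,p}$ at the vertices of the triangle. Those values determine the three blocks of $w_\sigma$. Finally, write down $v_\sigma$. We obtain
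\[
\begin{array}{ll}
K(w_\sigma\mid h')&\leq2\ell+3(2t+3)m+tm+O(\log D)\\
&=\lambda m-m+O(\log D).
\end{array}
\]
By~(\ref{e:large}), this is less than $\lambda m-\Delta$. This contradicts the definition of a context and proves Claim~\ref{c:predict}.
\smallskip

Next fix a point $a$ that is not predictable in any context. For a context and a point $a'\in G$, let
\[
H=\big(v_\sigma,\ v_\rho,\ u_{\rho,p'}(a'),\ h'\big).
\]
The two polynomials have $2tm$ bits in all. By~(\ref{e:cond}) and~(\ref{e:large}),
\[
K(u_{\sigma,p}(a)\mid H)\geq3m-O(\log D)\geq2m+c_0\log B^9.
\]
By Lemma~\ref{l:ext}, at most a fraction $B^{-9}$ of the seeds $e$ are weak for $u_{\sigma,p}(a)$ given $H$.

Call $j=(r,a,e)$ \emph{exceptional} if $r$ fails, or $a$ is predictable in some context, or $e$ is weak for $u_{\sigma,p}(a)$ given one of the strings $H$. The fraction of exceptional indices is at most
\[
\frac1B+D^{t-1}B^2\cdot\frac{8QD}{Q^2}+D^{t-1}B^2\cdot Q^2\cdot B^{-9}\leq\frac{10D^t}{B}\leq\frac1D.
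\]

Let $j$ be non-exceptional and let $T$ satisfy (b). Let $p'$ and $a'$ be the prime and the point used by the child of $\rho$ in $T$. If that child failed to select a prime, take any prime $p'\in I_\rho$ and any $a'\in G$. Then $(P\setminus\{\rho\},\rho,p')$ is a context. From the corresponding $H$ and $O(\log D)$ more bits we can compute $z_T$, $h$ and $v_\sigma(j)$. Since $e$ is not weak,
\[
m-O(\log D)\leq K\big(E(u_{\sigma,p}(a),e)\mid H\big)\leq K(z_{\sigma,j}\mid z_T,h)+O(\log D),
\]
as required.\qed
\end{proof}

One round helps only against earlier parents, so we alternate the order of the list. This is analogous to the flip-flop step in correlation breakers~\cite{Cohen,CGL}.

\begin{lemma}
\label{l:short}
For every $t\geq2$ there is a constant $c_2$ such that Theorem~\ref{t:main} holds with $c=c_2$ when its hypothesis is replaced by $K(x\mid h)\geq c_2(m+\log N)$.
\end{lemma}
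\begin{proof}
Let $m_0=\lambda^{2t-2}m$. If $2m_0>n$, the hypothesis fails for large $c_2$, and the algorithm outputs strings of zeros. Otherwise, the initial list consists of the $m_0$-bit outputs on $x$, for all seeds, of the extractor with parameter $2tN$. It has at least $2tN\geq m_0$ entries.

Apply Lemma~\ref{l:round} $2t-2$ times. In each new list, children of earlier parents come first. In odd rounds we use the lemma as stated. In even rounds we number the parents in reverse order when applying it, so that (b) applies to $\rho>\sigma$. The size of each list is $N^{O(1)}$ and is determined by $N$. Computing one final entry requires only its $2t-2$ ancestors.

An entry of the initial list is \emph{good} if its seed is not weak for $x$ given $h$. An entry of a later list is \emph{good} if it is a non-exceptional child of a good parent. Here the exceptions are taken for the value $\Delta=O(\log N)$ supplied by the induction below. By Lemmas~\ref{l:ext} and~\ref{l:round}, the fraction of final entries that are not good is at most $(2t-1)/(2tN)\leq1/N$.

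We show by induction that a good entry with index $i$ is $O(\log N)$-random given $h$ and the entries indexed by $T$, where $i\notin T$, in the following cases:
\begin{itemize}
\item[(1)] after $2k$ rounds, if $|T|\leq k$;
\item[(2)] after $2k+1$ rounds, if $|T|\leq k$, or if $|T|=k+1$ and $T$ contains an index smaller than $i$.
\end{itemize}
Statement (1) for $k=0$ holds by definition. For the induction step, let $\sigma$ be the parent of $i$ and let $P$ be as in Lemma~\ref{l:round}.

Consider round $2k+1$. If $|P|\leq k$, then (a) holds by (1). Otherwise the $k+1$ members of $T$ have distinct parents, all different from $\sigma$. One of these members precedes $i$, so its parent $\rho$ is smaller than $\sigma$. Since $|P\setminus\{\rho\}|=k$, (b) holds by (1).

Consider round $2k+2$, with $|T|\leq k+1$. If $|P|\leq k$, or if $P$ contains a parent smaller than $\sigma$, then (a) holds by (2). Otherwise the members of $T$ have $k+1$ distinct parents, all larger than $\sigma$. Taking any of them as $\rho$, we get (b) for the reversed order.

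Each round increases the deficiency by $O(\log N)$. Statement (1) for $k=t-1$ is the conclusion of the lemma.\qed
\end{proof}

\noindent\emph{Proof of Theorem~\ref{t:main}.}
The deficiency in Lemma~\ref{l:short} does not depend on the output length. We can therefore use its outputs as seeds of an extractor whose error is small enough to absorb that deficiency. The integer constants $c_3$, $c_4$ and $c$ are chosen sufficiently large, in this order.

Put $\beta=\gamma/t$ and $L=\lceil(t+\beta)m\rceil+c_4\lceil\log N\rceil$. The construction has four steps.
\begin{itemize}
\item[1.] Let $(w_\sigma)$ be the $L$-bit outputs on $x$, for all seeds $\sigma$, of the extractor with parameter $2N$ (for min-entropy $2L$). Let $D_1$ be their number and put $N'=2ND_1^t$. Both numbers are $N^{O(1)}$ and are determined by $N$.
\item[2.] Let $E':\zo^L\times\zo^d\to\zo^m$ be the extractor with the above $\beta$ and with parameter $R=(N')^{c_3}$.
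\item[3.] Apply Lemma~\ref{l:short} to $x$, with output length $d$ and with $N'$ in place of $N$. This gives a list $(\zeta_i)$ with $D\geq N'$ entries. Let $\sigma(i)$ be the first $\log D_1$ bits of $i$.
\item[4.] Output $z_i=E'(w_{\sigma(i)},\zeta_i)$.
\end{itemize}
If $2L>n$ or $d>n$, the hypothesis fails for large $c$, and we output strings of zeros.

We have $tL\leq(t^2+\gamma)m+O(\log N)$ and $d=O(\log N)$. So for large $c$ the hypothesis gives $K(x\mid h)\geq2L+c_0\log2N$. By~(\ref{e:cond}), it also gives
\[
K(x\mid w_{\sigma_1},\ldots,w_{\sigma_t},h)\geq c_2(d+\log N')
\]
for each of the $D_1^t$ tuples $(\sigma_1,\ldots,\sigma_t)$. By Lemmas~\ref{l:ext} and~\ref{l:short}, all but a fraction $1/(2N)+D_1^t/N'=1/N$ of the indices $i$ satisfy both of the following:

(i) $w_{\sigma(i)}$ is $\lceil\log4N\rceil$-random given $h$;

(ii) $\zeta_i$ is $(t,c_2\log N')$-new given $(w_{\sigma_1},\ldots,w_{\sigma_t},h)$, for every tuple.

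Fix such an $i$ and a set $T$ of fewer than $t$ other indices. By (i) and~(\ref{e:cond}),
\[
K(w_{\sigma(i)}\mid z_T,h)\geq L-(t-1)m-O(\log N)\geq(1+\beta)m+c_0\log R,
\]
provided $c_4$ is large in terms of $c_3$. Hence at most $2^d/R$ seeds of $E'$ are weak for $w_{\sigma(i)}$ given $(z_T,h)$.

Let $W$ be the tuple consisting of $w_{\sigma(i)}$ and the strings $w_{\sigma(j)}$, $j\in T$, padded to $t$ entries by repetition. From $(\zeta_T,W,h)$, $m$ and $R$ we can compute $z_T$ and enumerate these weak seeds. If $\zeta_i$ were one of them, then
\[
K(\zeta_i\mid\zeta_T,W,h)\leq d-c_3\log N'+O(\log N')+O(\log c_3),
\]
where the implied constants depend on neither $c_3$ nor $c_4$. For large $c_3$ this contradicts (ii). Thus $\zeta_i$ is not weak, which means that $z_i$ is $\lceil\log2R\rceil$-random given $(z_T,h)$. Since $\log R=O(\log N)$, the theorem follows.\qed
\medskip

We now return to the two-string setting of~\cite{Zgen}.

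\begin{corollary}
\label{c:two}
For all integers $t\geq2$ and $k\geq1$ and every rational $\gamma\in(0,1]$, there are a constant $c$ and a polynomial-time algorithm that, given $x,y\in\zo^n$ and $m\leq n$, outputs at least $n^k$ strings of length $m$ with the following property. If

(i) $K(x)\geq s$ and $K(y)\geq s$,

(ii) $x$ and $y$ are at most $\alpha$-dependent, and

(iii) $(t^2+\gamma)m\leq s-\alpha-c\log n$,

\noindent then all but a fraction $n^{-k}$ of the outputs are $(t,c\log n)$-new given $x$ and also $(t,c\log n)$-new given $y$.
\end{corollary}
\begin{proof}
Both $K(xy\mid x)$ and $K(xy\mid y)$ are at least $s-\alpha-O(1)$. Run the algorithm of Theorem~\ref{t:main} on $xy$ with $N=2n^k$, and use its conclusion for $h=x$ and for $h=y$.\qed
\end{proof}

\section{The number of exceptions}
\label{s:exceptions}

We turn to Question 2. The upper bound uses a random table found by exhaustive search, as in~\cite{Zgen}. The lower bound is the popular-value argument of~\cite{VV,Zimp}.

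\begin{theorem}
(a) For every $t\geq2$ there are a constant $c$ and a computable function that, given $x\in\zo^n$ and $m\leq n\leq D$, outputs $D$ strings of length $m$ with the following property. If $K(x\mid h)\geq tm+c\log D$, then at most $tn/\log D$ entries can be deleted so that the concatenation of any $t$ remaining entries is $(c\log D)$-random given $h$.

(b) For every computable function with such inputs and outputs, and for every constant $c$, there is a constant $c'$ with the following property. If $c'\log D\leq m\leq n\leq D$, then some $x\in\zo^n$ with $K(x)\geq\lfloor n/2\rfloor$ has at least $\lfloor n/(2c'\log D)\rfloor$ outputs that are not $(c\log D)$-random.
\end{theorem}
\begin{proof}
(a) Let $q=\lceil n/\log D\rceil$ and $M=2^{tm}$. Consider a table $g:\zo^n\times\{1,\ldots,D\}\to\zo^m$ and a set $S\subseteq\zo^{tm}$ of density at most $D^{-t-3}$. A tuple of distinct indices $(i_1,\ldots,i_t)$ is \emph{bad for $x$} if $g(x,i_1)\cdots g(x,i_t)\in S$. A row $x$ is \emph{bad} if it has $q$ pairwise disjoint bad tuples.

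In a uniformly random table the rows are independent, and each is bad with probability at most $(D^tD^{-t-3})^q\leq2^{-3n}$. So the probability that at least $M$ rows are bad is at most $(2^n2^{-3n})^M<2^{-M}$. There are at most $2^M$ sets $S$. Hence some table has fewer than $M$ bad rows for every $S$. The function finds the first such table and outputs its row $x$.

Let $S$ consist of the strings that are not $\lceil(t+3)\log D\rceil$-random given $h$. The bad rows can be enumerated from $h,n,m,D$, so they have complexity at most $tm+O(\log D)$ given $h$. For large $c$, our $x$ is therefore not bad. Take a maximal family of disjoint tuples that are bad for $x$, and delete their indices. This deletes at most $t(q-1)\leq tn/\log D$ entries and leaves no bad tuple.

(b) Let $b=\lfloor c'\log D\rfloor$ and $q=\lfloor n/(2c'\log D)\rfloor$. Map each $x$ to the sequence of the $b$-bit prefixes of its first $q$ outputs. Take the first most popular value of this map. It has at least $2^{n-qb}\geq2^{n/2}$ preimages, and one of them has complexity at least $\lfloor n/2\rfloor$. The popular value is computable from $n,m,D,b,q$. So each of the first $q$ outputs on this preimage has complexity at most $m-b+O(\log D)$. The implied constant depends on the function but not on $c'$. For large $c'$ the bound is less than $m-c\log D$.\qed
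\end{proof}

\section{Tampering that depends on the source}
\label{s:tamper}

We now translate Theorem~\ref{t:main} to distributions. Write $z_i(x)$ for its outputs on $x$, with $\gamma=1$.

Recall that $f:\zo^n\times\Sigma\to\zo$ is a \emph{$(t-1)$-non-malleable extractor} for min-entropy $k$ with error $\epsilon$ if the following holds. Let $X$ have min-entropy at least $k$, let $U$ be uniform on $\Sigma$ and independent of $X$, and let $A_1,\ldots,A_{t-1}:\Sigma\to\Sigma$ have no fixed points. Then replacing the first component of
\[
\big(f(X,U),\ U,\ f(X,A_1(U)),\ldots,f(X,A_{t-1}(U))\big)
\]
by an independent uniform bit changes the distribution by at most $\epsilon$ in statistical distance.

\begin{theorem}
\label{t:tamper}
For every $t\geq2$ there is a constant $c$ such that the following holds for all $m\leq n\leq N$. Let $X$ be a distribution on $\zo^n$ with min-entropy at least $(t^2+1)m+c\log N$. Draw $x$ from $X$, and draw an independent uniform index $i$. With probability at least $1-2/N$, we have
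\begin{equation}
\label{e:light}
\prob\big[z_i(X)=z_i(x)\ \big|\ z_T(X)=z_T(x)\big]\leq N^c2^{-m}
\end{equation}
simultaneously for all sets $T$ of fewer than $t$ indices with $i\notin T$.
\end{theorem}

In particular, suppose an adversary who knows $x$ and $i$ chooses $T$, and a second party tries to guess $z_i(x)$ from $i$, $T$ and $z_T(x)$. Outside an event of probability $2/N$, a union bound over $T$ limits the probability of a correct guess to $D^{t-1}N^c2^{-m}=2^{-m+O(\log N)}$.

\begin{proof}
For an index $i$, a set $T$ and a possible value $\tau$ of $z_T(X)$, call $z$ \emph{heavy} if $\prob[z_i(X)=z\mid z_T(X)=\tau]>N^c2^{-m}$. Fewer than $2^mN^{-c}$ strings are heavy. Let $h$ be the finite table that lists the heavy strings for every triple $(i,T,\tau)$. A heavy string satisfies
\[
K(z\mid\tau,h)\leq m-c\log N+O(\log N),
\]
with an implied constant independent of $c$.

For large $c$, counting short programs shows that $x$ and $h$ satisfy the hypothesis of Theorem~\ref{t:main} with probability at least $1-1/N$. For such an $x$, all but a fraction $1/N$ of the entries are new given $h$, with the deficiency stated in that theorem. For large $c$, a new entry cannot be heavy for any $T$.\qed
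\end{proof}

Finally, we recover the one-bit case of the non-malleable extractor of Li~\cite{Li23}. The passage from a source of high entropy rate to a non-malleable bit uses limited independence, in the spirit of~\cite{CRS}.

\begin{corollary}
For every $t\geq2$ and all $N\geq n$ there is a $(t-1)$-non-malleable extractor with seed length $O(\log N)$ and error $2^t/N$, for min-entropy $O(\log N)$, that is computable in time $\poly(n,\log N)$.
\end{corollary}
\begin{proof}
Let $c$ and $D$ be as in Theorem~\ref{t:tamper}. Neither depends on $m$. Take the least $d$ with $2^d\geq tN^{c+3}D^{t-1}$, and put $m=2td=O(\log N)$. We may assume $m\leq n$, since otherwise the statement is vacuous. Read $z_i(x)$ as a polynomial of degree less than $2t$ over $\F_{2^d}$. A seed is a pair $(i,y)$ with $y\in\F_{2^d}$, and $f(x,(i,y))$ is the first bit of the value of this polynomial at $y$.

Let $X$ be as in Theorem~\ref{t:tamper}. Define $\bias(i,y)$ as the maximum of
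\[
\Big|\Ex\prod_{u\in S}(-1)^{f(X,u)}\Big|
\]
over the sets $S$ of at most $t$ seeds that contain $(i,y)$. We show that the average bias is at most $4/N$.

For $Y\subseteq\F_{2^d}$ with $|Y|\leq t$, let $\chi_Y(z)$ be the product, over $y\in Y$, of the signs given by the first bits of the values $z(y)$. These functions are orthonormal for uniform $z$, because any $2t$ values of a uniform polynomial are independent and uniform. Fix $i$ and $T$. Let $J$ be the indicator that~(\ref{e:light}) holds for the sampled string, and put
\[
\eta_Y=\Ex\,\big|\,\Ex[\,J\chi_Y(z_i(X))\mid z_T(X)\,]\,\big|.
\]
Given $z_T(X)$, the part of the distribution of $z_i(X)$ on which $J=1$ has a density, with respect to the uniform distribution, that is bounded by $N^c$ and has mean at most $1$. Bessel's inequality and convexity give $\sum_Y\eta_Y^2\leq N^c$. So the sets $Y$ with $\eta_Y>1/N$ cover at most $tN^{c+2}$ points. For fixed $i$ there are at most $D^{t-1}$ sets $T$. Hence at most a fraction $1/N$ of the points $y$ are covered for some $T$.

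Let $y$ be uncovered and let $S$ contain $(i,y)$. Put $Y=\{y'\mid(i,y')\in S\}$, and let $T$ consist of the first components in $S$ other than $i$. The product over $S$ equals $\chi_Y(z_i(X))$ times a sign determined by $z_T(X)$. Thus $\bias(i,y)\leq1/N+\delta_i$, where $\delta_i$ is the probability that~(\ref{e:light}) fails for $i$ and some $T$. The average of $\delta_i$ is at most $2/N$. Adding the covered points, the average bias is at most $4/N$.

Fix a seed and its tampered seeds. Compare the distribution of the $t$ output bits with the distribution in which the first bit is replaced by a uniform one. Parities that omit the first bit have the same expectation under both. The expectations of each of the other $2^{t-1}$ parities differ by at most the bias of the seed. By Fourier inversion, the statistical distance is at most $2^{t-2}$ times that bias. Averaging over the seed gives error at most $2^t/N$.\qed
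\end{proof}

\end{document}
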